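\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Er}{Er}
\DeclareMathOperator{\bd}{bdry}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{range}

\begin{document}

\title{The Least Dimension of Perturbations Deciding Stability\\ of Error Bounds for Semi-infinite Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

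\begin{abstract}
Wei, Th\'era and Yao showed that stability of error bounds for a semi-infinite convex system can be tested by adding one and the same linear form to all constraints. In $n$ variables this test uses an $n$-dimensional space of perturbations. We ask whether a smaller space will do if the form may vary with the constraint. We consider linear systems with norm-continuous data over a compact metric index set $T$ with at least two points. For local error bounds in $\R^n$, the least dimension is exactly $n$ if $T$ has more than $n$ points, and is $1$ otherwise. For Hoffman's constant, with perturbations anchored at every boundary point of the solution set, the least dimension lies between $\min\{n,d\}$ and $\min\{n,d+1\}$, where $d$ is the topological dimension of $T$. The upper bound is attained for some $T$ of each finite dimension. In an infinite-dimensional Banach space, a single direction suffices for this global problem, whatever $T$ is.
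\end{abstract}

\section{Introduction}

We study systems of the form
\begin{equation}\label{sys}
\ip{a(t)}{x}\le b(t)\quad\text{for all }t\in T,
\end{equation}
where $x$ ranges over a Banach space $\X$, $T$ is a compact metric space with at least two points, and $a:T\to\X^*$ and $b:T\to\R$ are norm-continuous. Our question is how many directions of perturbation must be examined in order to know that an error bound for \eqref{sys} is stable under all of them.

Hoffman \cite{H} proved that the distance to the solution set of a finite linear system is at most a constant times the residual. Luo and Tseng \cite{LT} determined in 1994 when this constant stays bounded under perturbations of the data. Deng \cite{D} treated convex systems in 1998, and Az\'e and Corvellec \cite{AC} continued the sensitivity analysis in 2002. Subdifferential criteria for stability were found in 2010 by Ngai, Kruger and Th\'era \cite{NKT,KNT} and refined in \cite{KLT}. In 2023, Wei, Th\'era and Yao \cite{WTY} gave criteria in terms of minimax values of directional derivatives; see \cite{WTY2,Han} for later developments.

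One conclusion of \cite[Theorems 3.1 and 3.2]{WTY} is that stability can be tested by adding the same term $\ip{u}{x-\bar x}$, $u\in\X^*$, to every constraint. We call $\bar x$ the \emph{anchor}. It is fixed in the local theory and runs through the boundary of the solution set in the global theory. We allow terms $\ip{e(t)}{x-\bar x}$, with $e$ in a linear space $\E$ of continuous maps from $T$ to $\X^*$. We say that $\E$ \emph{decides} stability if every system that is stable under $\E$ is stable under all continuous $e$. The test of \cite{WTY} corresponds to the constant maps. We prove the following.
\begin{itemize}
\item If $\dim\X=n<|T|$, no space of dimension less than $n$ decides local stability (Theorem~\ref{local}). So the dimension of the local test in \cite{WTY} is optimal, already for $n+1$ linear inequalities.
\item If $\dim\X=n$, the least dimension of a space deciding global stability is $\min\{n,\dim T\}$ or $\min\{n,\dim T+1\}$ (Theorem~\ref{global}). So the constant maps are optimal when $\dim T\ge n$. For $T=[0,1]$, the single direction $(1,t,\dots,t^{n-1})$ replaces them.
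\item If $\dim\X=\infty$, one direction decides global stability for every $T$ (Theorem~\ref{global}).
\end{itemize}

To our knowledge these least dimensions have not been studied. The closest work on restricted perturbations concerns the structured distance to ill-posedness \cite{Pe,Le}, where the structure is given in advance. Several ideas in the proofs are borrowed. That uniform bounds force constant rank is familiar from generalized inverses \cite{St}, and constant rank of the implicit equalities is used as a constraint qualification in \cite{AHSS}. Perturbation along the moment curve is a standard way to remove degeneracy \cite{EC}. We also use the maximal rank argument for spaces of matrices \cite{F}, the structure of singular pencils going back to Kronecker, and the general position method for regular maps of compacta \cite{B}.

Section 2 collects notation and three lemmas. Section 3 treats local error bounds, and Section 4 treats Hoffman's constants. Section 5 lists what remains open.

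\section{Preliminaries}

Throughout, $\X\ne\{0\}$ is a real Banach space and $\C$ is the space of norm-continuous maps $T\to\X^*$ with the maximum norm. The polar of a cone $K\subseteq\X$ is $K^\circ=\{v\in\X^*:v\le0\text{ on }K\}$. For a continuous convex function $g$ with $S_g:=\{g\le0\}\neq\emptyset$, the global modulus and the local modulus at a zero $\bar x$ of $g$ are
\[
\Er g:=\inf_{g(x)>0}\frac{g(x)}{\dist(x,S_g)},\qquad
\Er g(\bar x):=\liminf_{x\to\bar x,\ g(x)>0}\frac{g(x)}{\dist(x,S_g)},
\]
with $\inf\emptyset=+\infty$. Clearly $\Er g\le\Er g(\bar x)$.

For system \eqref{sys} put $f(x):=\max_{t\in T}(\ip{a(t)}{x}-b(t))$ and $S:=S_f$. As in \cite{WTY}, Hoffman's constant of the system is $\Er f$. For a nonempty compact set $J\subseteq T$ put
\[
p_J^a(x):=\max_{t\in J}\ip{a(t)}{x},\quad S_J(a):=\{p^a_J\le0\},\quad
\gamma_J(a):=\inf_{\|h\|=1}p^a_J(h),\quad \sigma_J(a):=\Er p_J^a .
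\]
The number $\gamma_J(a)$ is the minimax value of \cite{WTY}, and it is $1$-Lipschitz in $a$. If $f(\bar x)=0$ and $J(\bar x):=\{t:\ip{a(t)}{\bar x}=b(t)\}$, then the directional derivative of $f$ at $\bar x$ is $p^a_{J(\bar x)}$, by the usual formula for a maximum over a compact set.

\begin{lemma}\label{lin}
Let $f(\bar x)=0$ and $J=J(\bar x)$.
\begin{itemize}
\item[\rm(i)] $|\gamma_J(a)|\le\Er f(\bar x)\le\sigma_J(a)$.
\item[\rm(ii)] If $\Er f(\bar x)>0$, then $S_J(a)$ is the closed cone generated by $S-\bar x$.
\item[\rm(iii)] If $\sigma_J(a)\ge c>0$, then every $v\in S_J(a)^\circ$ with $\|v\|\le c$ lies in the norm-compact set $\overline{\rm conv}\,(a(J)\cup\{0\})$.
\end{itemize}
\end{lemma}

\begin{proof}
The first inequality in (i) is \cite[Proposition 3.2]{WTY}. Let $0<c<\Er f(\bar x)$ and $x\in\X$. For small $\tau>0$,
\[
c\,\dist\big(x,\tau^{-1}(S-\bar x)\big)\le\tau^{-1}[f(\bar x+\tau x)]_+,
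\]
and the right side tends to $[p^a_J(x)]_+$ as $\tau\to0$. Since $\tau^{-1}(S-\bar x)\subseteq S_J(a)$, this gives the second inequality and (ii). In (iii) we have $\ip vx\le c\,\dist(x,S_J(a))\le[p^a_J(x)]_+$ for all $x$, and weak$^*$ separation gives the claim.
\end{proof}

\begin{lemma}\label{limit}
Let continuous convex functions $g_k$ converge to $g$ uniformly on $\X$. If $S_{g_k}\ne\emptyset$ and $\Er g_k\ge c>0$ for all $k$, then $S_g\neq\emptyset$ and $\Er g\ge c$.
\end{lemma}

\begin{proof}
Given $x$ and $\eta>0$, a large $k$ provides $y$ with $g(y)\le\eta$ and $c\|y-x\|\le[g(x)]_++\eta$. Iterate this with $\eta/2,\eta/4,\dots$ in place of $\eta$. The points obtained converge to some $z\in S_g$ with $c\|z-x\|\le[g(x)]_++2\eta$.
\end{proof}

\begin{lemma}\label{indep}
Let $a,e\in\C$. If $e(t_0),\dots,e(t_r)$ are linearly independent, then so are $(a+se)(t_0),\dots,(a+se)(t_r)$ for all but finitely many $s\in\R$.
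\end{lemma}

\begin{proof}
Choose $x_j$ with $\ip{e(t_i)}{x_j}=\delta_{ij}$. Then $\det\big(\ip{(a+se)(t_i)}{x_j}\big)$ is a monic polynomial in $s$.
\end{proof}

We write $\dim T\in\{0,1,\dots,\infty\}$ for the covering dimension. We use the following facts about compact metric spaces \cite{HW}.
\begin{itemize}
\item[(D1)] If $\dim T\le d$, then $T$ has finite open covers of arbitrarily small mesh in which each point lies in at most $d+1$ sets.
\item[(D2)] If $T$ is a countable union of compact sets of dimension at most $k$, then $\dim T\le k$.
\item[(D3)] If $Z$ is compact and $\psi:Z\to\R^k$ is continuous with finite fibres, then $\dim Z\le\dim\psi(Z)\le k$. A $k$-dimensional subset of $\R^k$ has interior points.
\end{itemize}

\section{Perturbations Deciding Stability of Local Error Bounds}

We consider only systems with $\bd S\ne\emptyset$. For $e\in\C$ and $\bar x\in\bd S$ put
\[
f_{e,\bar x}(x):=\max_{t\in T}\big(\ip{a(t)}{x}-b(t)+\ip{e(t)}{x-\bar x}\big).
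\]
This function vanishes at $\bar x$, with the same active set $J(\bar x)$. Let $\E$ be a linear subspace of $\C$. We call system \eqref{sys}
\begin{itemize}
\item \emph{locally $\E$-stable at $\bar x$} if there are $c,\varepsilon>0$ such that $\Er f_{e,\bar x}(\bar x)\ge c$ for all $e\in\E$ with $\|e\|\le\varepsilon$;
\item \emph{globally $\E$-stable} if there are $c,\varepsilon>0$ such that $\Er f_{e,\bar x}\ge c$ for all $e\in\E$ with $\|e\|\le\varepsilon$ and all $\bar x\in\bd S$.
\end{itemize}
When $\E=\C$ we simply say \emph{stable}. The space $\E$ \emph{decides local stability} if, for every system and every $\bar x\in\bd S$, local $\E$-stability at $\bar x$ implies local stability at $\bar x$. It \emph{decides global stability} if every globally $\E$-stable system is globally stable. Thus $\E$ is chosen before the system.

Let $\kappa_{\rm loc}(T,\X)$ and $\kappa_{\rm glob}(T,\X)$ be the least dimensions of such spaces. They are unchanged by an equivalent renorming, so in finite dimensions we take $\X=\X^*=\R^n$ with the Euclidean norm.

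\begin{theorem}\label{local}
Let $T$ be a compact metric space with at least two points. Then
\[
\kappa_{\rm loc}(T,\R^n)=\begin{cases}1&\text{if }|T|\le n,\\ n&\text{if }|T|>n.\end{cases}
\]
More precisely, if $\dim\E<n<|T|$, there are $a\in\C$ and $c,\varepsilon>0$ such that $S_T(a)$ is a ray, $\gamma_T(a)=0$, and $\sigma_T(a+e)\ge c$ for all $e\in\E$ with $\|e\|\le\varepsilon$.
\end{theorem}

The upper bound $n$ is essentially \cite[Theorem 3.1]{WTY}. We record it in the form we need.

\begin{proposition}\label{const}
System \eqref{sys} is locally stable at $\bar x$ if and only if $\gamma_{J(\bar x)}(a)\ne0$. The constant maps decide local stability. The zero space decides neither local nor global stability.
\end{proposition}

\begin{proof}
Put $J=J(\bar x)$. By Lemma~\ref{lin}(i), $\Er f_{e,\bar x}(\bar x)\ge|\gamma_J(a)|-\|e\|$, so $\gamma_J(a)\neq0$ implies local stability.

Suppose $\gamma_J(a)=0$, so that $p_J^a\ge0$, and let $\delta>0$. Take unit vectors $h$ and $h^*$ with $p^a_J(h)\le\delta$ and $\ip{h^*}{h}=1$. Then $S_J(a+\delta h^*)\subseteq\{h^*\le0\}$, and testing at $h$ gives $\sigma_J(a+\delta h^*)\le2\delta$. By Lemma~\ref{lin}(i), the system is not locally stable under constant maps.

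Finally, let $u\ne0$, and let $\theta:T\to[0,1]$ be continuous and take the values $0$ and $1$. The system with $a=\theta u$ and $b=0$ has $\Er f=\|u\|$ and $\gamma_T(a)=0$.
\end{proof}

\subsection{A Proposition on Spaces of Matrices}

The lower bound rests on the next result. Geometrically, it says that every space of $n\times n$ matrices of dimension less than $n$ has a translate that touches the hypersurface of singular matrices at a smooth point without crossing it. Inequalities between vectors are componentwise.

\begin{proposition}\label{matrix}
Let $\M$ be a linear space of real $n\times n$ matrices with $\dim\M<n$. There are a matrix $A$ of rank $n-1$, a vector $\lambda>0$ with $A^\top\lambda=0$, and a unit vector $h$ with $Ah=0$, such that every sufficiently small $E\in\M$ admits a vector $x_E=h+O(\|E\|)$ with $(A+E)x_E\le0$.
\end{proposition}

\begin{proof}
We use the following principle. If $\Phi_\tau$ is a smooth family of linear maps with $\rank\Phi_\tau\le\rank\Phi_0$ for small $\tau$, then
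\begin{equation}\label{rank}
\Phi_0'(\ker\Phi_0)\subseteq\ran\Phi_0 .
\end{equation}
Indeed, suppose $\Phi_0z=0$ and $\Phi'_0z\notin\ran\Phi_0$, and let the vectors $\Phi_0z_i$ form a basis of $\ran\Phi_0$. Then $\tau^{-1}\Phi_\tau z$ and the $\Phi_\tau z_i$ are independent for small $\tau\ne0$, a contradiction.

\emph{Step 1: choice of $\lambda$ and $h$.} Define linear maps $L_\lambda,R_h:\M\to\R^n$ by $L_\lambda E=E^\top\lambda$ and $R_hE=Eh$. Let $\Omega$ be the open set of positive vectors $\lambda$ at which $\rank L_\lambda$ is largest. The space $H_\lambda:=(\ran L_\lambda)^\perp$ is nonzero because $\dim\M<n$. Among the pairs with $\lambda\in\Omega$ and $0\ne h\in H_\lambda$, choose one that maximizes $\rank R_h$. Normalize it by $\sum_i\lambda_i=1$ and $\|h\|=1$. Put
\[
N:=\ker R_h,\qquad W:=\ran R_h\subseteq\lambda^\perp,\qquad \Pi:=(L_\lambda N)^\perp\ni h .
\]
We claim that
\begin{equation}\label{two}
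\ker L_\lambda\subseteq N\qquad\text{and}\qquad E\Pi\subseteq W\ \text{ for all }E\in N .
\end{equation}

Let $E\in\ker L_\lambda$ and $\mu\in\R^n$. By \eqref{rank} applied to $L_{\lambda+\tau\mu}$, we have $E^\top\mu\in\ran L_\lambda$. Hence $\mu^\top Eh=0$. As $\mu$ is arbitrary, $Eh=0$. This proves the first inclusion.

Let $z\in\Pi$. The functional $E\mapsto\lambda^\top Ez$ on $\M$ vanishes on $\ker R_h$. So there is $\mu\in\R^n$ with
\begin{equation}\label{tangent}
\mu^\top Eh+\lambda^\top Ez=0\quad\text{for all }E\in\M .
\end{equation}
For small $\tau$ we have $\lambda+\tau\mu\in\Omega$, and the orthogonal projection $P_\tau$ onto $H_{\lambda+\tau\mu}$ is smooth in $\tau$. Differentiating the identity $(\lambda+\tau\mu)^\top EP_\tau h=0$ and comparing with \eqref{tangent} shows that $z-P_0'h\in H_\lambda$. Therefore the curve
\[
h_\tau:=P_\tau\big(h+\tau(z-P_0'h)\big)\in H_{\lambda+\tau\mu}
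\]
has $h_0=h$ and $h_0'=z$. By the choice of $(\lambda,h)$, we have $\rank R_{h_\tau}\le\rank R_h$. Now \eqref{rank} gives $Ez\in W$ for all $E\in N$, and \eqref{two} is proved.

\emph{Step 2: choice of $A$.} For $E\in\M$ let $\xi(E)$ be the orthogonal projection of $E^\top\lambda$ onto $\Pi$. Then $\ip{\xi(E)}{h}=\lambda^\top Eh=0$, so $Y:=\xi(\M)$ lies in $\Pi\cap h^\perp$. By \eqref{two},
\[
\ker\xi=N+\ker L_\lambda=N=\ker R_h.
\]
Thus $\xi(E)\mapsto Eh$ is a well-defined isomorphism from $Y$ onto $W$. Extend it to an isomorphism $A:h^\perp\to\lambda^\perp$, and put $Ah=0$. Then $A$ has rank $n-1$ and $A^\top\lambda=0$.

\emph{Step 3: the sign.} Let $\mathbf 1=(1,\dots,1)$. The map $(y,\theta)\mapsto Ay+\theta\mathbf 1$ is an isomorphism from $h^\perp\times\R$ onto $\R^n$. So for small $E\in\M$ the equation
\begin{equation}\label{solve}
(A+E)y+\theta\mathbf 1=Eh
\end{equation}
has a solution in $h^\perp\times\R$, with $y=O(\|E\|)$. The vector $x_E:=h-y$ satisfies $(A+E)x_E=\theta\mathbf 1$. It remains to show that $\theta\le0$.

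Fix a complement $\M_1$ of $N$ in $\M$, and write $E=E_1+E_2$ with $E_1\in\M_1$ and $E_2\in N$. By \eqref{two}, $A+E_2$ maps $Y$ into $W$, and for small $E$ it is an isomorphism between them. Hence there is $y_0\in Y$ with
\[
(A+E_2)y_0=Eh=E_1h,\qquad y_0=\xi(E_1)+O(\|E\|\,\|E_1\|).
\]
Subtracting this equation from \eqref{solve} gives
\[
(A+E)(y-y_0)+\theta\mathbf 1=-E_1y_0 .
\]
In particular $y-y_0=O(\|E_1\|^2)$. Multiply the last equation by $\lambda^\top$. Since $y_0\in\Pi$, we obtain
\[
\theta=-\ip{\xi(E_1)}{y_0}-\lambda^\top E(y-y_0)=-\|\xi(E_1)\|^2+O(\|E\|\,\|E_1\|^2).
\]
The map $\xi$ is injective on $\M_1$, so $\theta\le0$ for small $E$.
\end{proof}

\subsection{Proof of Theorem \ref{local}}

\emph{The case $|T|\le n$.} Choose $e$ with linearly independent values. Suppose $\gamma_J(a)=0$, where $J=J(\bar x)$. Then $\sum_{t\in J}\lambda_ta(t)=0$ for some probability vector $\lambda$. For small $s\ne0$, Lemma~\ref{indep} provides $x$ with $\ip{(a+se)(t)}{x}=1$ for all $t\in J$. Every $y\in S_J(a+se)$ satisfies
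\[
1\le\Big\langle\sum_{t\in J}\lambda_t(a+se)(t),\,x-y\Big\rangle\le|s|\,\|e\|\,\|x-y\|.
\]
So $\sigma_J(a+se)\le|s|\,\|e\|$. By Lemma~\ref{lin}(i) and Proposition~\ref{const}, the line $\R e$ decides local stability and $\kappa_{\rm loc}=1$.

\emph{The case $|T|>n$.} By Proposition~\ref{const} it suffices to prove the last assertion of the theorem. Choose distinct $t_0,\dots,t_n\in T$. Apply Proposition~\ref{matrix} to the space of matrices with rows $e(t_1),\dots,e(t_n)$, where $e\in\E$. Let $a_1,\dots,a_n$ be the rows of $A$, and let $a_0:=-h$. For $e\in\E$ put
\[
a_i^e:=a_i+e(t_i),\qquad K_e:=\{x:\ip{a_i^e}{x}\le0\text{ for }0\le i\le n\}.
\]
Since $\lambda>0$ spans the left kernel of $A$, we have $K_0=\R_+h$, and deleting any one of $a_1,\dots,a_n$ from $a_0,\dots,a_n$ leaves a basis of $\R^n$. By continuity and Proposition~\ref{matrix}, there are $C,\varepsilon>0$ such that the following hold for $e\in\E$ with $\|e\|\le\varepsilon$.
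\begin{itemize}
\item[(1)] $\sum_{i=0}^n|\mu_i|\le C\|\sum_{i=0}^n\mu_ia^e_i\|$ whenever one of $\mu_1,\dots,\mu_n$ is zero.
\item[(2)] There is a relation $\sum_{i=1}^n\lambda_i^ea_i^e=\beta^ea_0^e$ with all $\lambda^e_i>0$.
\item[(3)] There is $x_e\in K_e$ with $\ip{a_0^e}{x_e}<0$.
\item[(4)] $\ip hx\ge\|x\|/2$ for all $x\in K_e$.
\end{itemize}
Pairing (2) with $x_e$ shows that $\beta^e\ge0$.

Let $x\in\R^n$, and let $v$ be $x$ minus its projection onto the cone $K_e$. Then $\ip vx=\|v\|^2$ and $v\in K_e^\circ$. By Farkas' lemma, $v=\sum_{i=0}^n\mu_ia_i^e$ with $\mu\ge0$. By (2), this representation remains valid when we replace $\mu_0$ by $\mu_0+\tau\beta^e$ and $\mu_i$ by $\mu_i-\tau\lambda_i^e$ for $i\ge1$. Taking $\tau=\min_{i\ge1}\mu_i/\lambda_i^e$, we may assume that $\mu\ge0$ and that one of $\mu_1,\dots,\mu_n$ is zero. Then (1) gives
\[
\|v\|^2=\sum_{i=0}^n\mu_i\ip{a_i^e}{x}\le C\|v\|\max_i[\ip{a_i^e}{x}]_+ .
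\]
Hence
\begin{equation}\label{finite}
\dist(x,K_e)\le C\max_{0\le i\le n}[\ip{a_i^e}{x}]_+ .
\end{equation}

It remains to define the other constraints. Choose $\tilde a\in\C$ with $\tilde a(t_i)=a_i$, and put
\[
\omega(t):=\sup\big\{[\ip{\tilde a(t)+e(t)}{x}]_+:\ e\in\E,\ \|e\|\le\varepsilon,\ x\in K_e,\ \ip hx=1\big\}.
\]
By (4), and because $\dim\E<\infty$, this is the supremum of a bounded equicontinuous family. So $\omega$ is continuous, and it vanishes at $t_0,\dots,t_n$. Let $a:=\tilde a-\omega h$. Then $a(t_i)=a_i$ and $S_T(a+e)=K_e$, so \eqref{finite} gives $\sigma_T(a+e)\ge1/C$. Finally, $h\in S_T(a)$ gives $\gamma_T(a)\le0$, and $\sum_{i=1}^n\lambda_ia_i=0$ gives $\gamma_T(a)\ge0$. \qed

\section{Perturbations Deciding Stability of Hoffman's Constants}

When the anchor moves, the topology of $T$ takes the place of its cardinality. We say that $e:T\to\R^n$ satisfies the \emph{Haar condition} if its values at any $n$ distinct points are linearly independent.

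\begin{theorem}\label{global}
Let $T$ be a compact metric space with at least two points, and let $d=\dim T$.
\begin{itemize}
\item[\rm(a)] If $\dim\X=\infty$, then $\kappa_{\rm glob}(T,\X)=1$.
\item[\rm(b)] $\min\{n,d\}\le\kappa_{\rm glob}(T,\R^n)\le\min\{n,d+1\}$.
\item[\rm(c)] The upper bound in {\rm(b)} is attained if $d<\infty$ and $T$ contains uncountably many pairwise disjoint compact sets of dimension $d$.
\item[\rm(d)] Let $\X=\R^n$ with $n\ge2$, and let $|T|\ge n+2$. A line $\R e$ decides global stability if and only if $e$ satisfies the Haar condition.
\end{itemize}
\end{theorem}

The proof uses three propositions. The first shows that an instability missed by $\E$ forces a rank condition at finitely many indices.

\begin{proposition}\label{obstruction}
Suppose that \eqref{sys} is globally $\E$-stable but not globally stable. Then there are a subspace $U\ne\X^*$ of finite dimension $r\ge0$ and indices $t_0,\dots,t_r$ such that
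\begin{itemize}
\item[\rm(i)] $a(t_0),\dots,a(t_r)$ are affinely independent points of $U$;
\item[\rm(ii)] $(a+e)(t_0),\dots,(a+e)(t_r)$ are linearly dependent for all small $e\in\E$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $c,\varepsilon$ be the constants of $\E$-stability. If $S=\{\bar x\}$, then $f_{e,\bar x}(x)\ge(c-\|e\|)\|x-\bar x\|$ for all $e\in\C$, and the system is globally stable. So $S$ is not a singleton.

\emph{Case 1: $f\ge0$ on $\X$.} In this case we use only that the system is globally $\E$-stable and that $S$ is not a singleton. Let $J$ be the compact set of indices that are active at every point of $S$. The open sets $\{t:\ip{a(t)}{x}<b(t)\}$, $x\in S$, cover $T\setminus J$. Choose a sequence $x_m\in S$ giving a countable subcover. Put $\bar x=\sum_m\alpha_mx_m$, where $\alpha_m>0$, $\sum_m\alpha_m=1$ and $\sum_m\alpha_m\|x_m\|<\infty$. Then $\bar x\in S$ and $J(\bar x)=J$. This set is nonempty because $f(\bar x)=0$.

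Suppose first that $\bar x$ is interior to $S$, and take $t_0\in J$. Then $a(t_0)=0$ and $b(t_0)=0$. We claim that $e(t_0)=0$ for all $e\in\E$, which gives the conclusion with $U=\{0\}$. If not, fix $\tilde x\in\bd S$. After changing the sign of $e$ if necessary, there is $x\in S$ with $\ip{e(t_0)}{x-\tilde x}>0$. For $s>0$, the set $\{f_{se,\tilde x}\le0\}$ lies in a fixed closed half-space that misses $x$. But $f_{se,\tilde x}(x)\to0$ as $s\to0$. This contradicts $\E$-stability.

Now suppose that $\bar x\in\bd S$. By Lemma~\ref{lin}(ii), every $a(t)$ with $t\in J$ vanishes on $S_J(a)$. So $S_J(a)=\bigcap_{t\in J}\ker a(t)$ is a subspace, and it is nonzero because it contains $S-\bar x$. Let $U:=S_J(a)^\circ$, a proper subspace of $\X^*$ containing $a(J)$. By Lemma~\ref{lin}(i), $\sigma_J(a+e)\ge c$ for $e\in\E$ with $\|e\|\le\varepsilon$. Lemma~\ref{lin}(iii) with $e=0$ shows that $U$ has finite dimension $r$ and is positively spanned by $a(J)$. Hence $0$ is interior to ${\rm conv}\,a(J)$ relative to $U$, and we can choose $t_0,\dots,t_r\in J$ satisfying (i).

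Let $\pi:\X^*\to U$ be a bounded projection. For small $e\in\E$ consider the convex cone $D_e:=S_J(a+e)^\circ$, which contains $(a+e)(J)$. By Lemma~\ref{lin}(iii), every $v\in D_e$ with $\|v\|=c$ is within $\|e\|$ of $U$. So $\|v-\pi v\|\le\|I-\pi\|\,\|e\|<c$, and therefore $D_e\cap\ker\pi=\{0\}$. Also $\pi(D_e)=U$, since $\pi((a+e)(J))$ still positively spans $U$. Given $v\in D_e$, choose $v'\in D_e$ with $\pi v'=-\pi v$. Then $v+v'=0$. Thus $D_e$ is a subspace on which $\pi$ is injective, so $\dim D_e=r$. This proves (ii).

\emph{Case 2: $f(x_0)=-2\eta<0$ for some $x_0$.} We first show that $\gamma_T(a)=0$.

If $\gamma_T(a)<0$, take a unit vector $h$ with $p_T^a(h)=-2\delta<0$. For $\|e\|\le\delta$ and $\tau\ge0$ we have $f_{e,\bar x}(x+\tau h)\le f_{e,\bar x}(x)-\delta\tau$. Hence $\Er f_{e,\bar x}\ge\delta$.

If $\gamma_T(a)>0$, then $S$ is bounded. For all small $e\in\C$ and all $\bar x\in\bd S$, we have $f_{e,\bar x}(x_0)\le-\eta$, and $\{f_{e,\bar x}\le0\}$ lies in a ball of fixed radius $\rho$ about $x_0$. Convexity along rays from $x_0$ gives $\Er f_{e,\bar x}\ge\eta/\rho$, as in \cite{R}.

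In both situations the system would be globally stable. So $\gamma_T(a)=0$.

The functions $k^{-1}f(k\,\cdot)$ converge uniformly to $p^a_T$. By Lemma~\ref{limit}, $\sigma_T(a)\ge c$. Hence $K:=S_T(a)$ is not $\{0\}$, since otherwise $\gamma_T(a)\ge c$. Also $K\ne\X$, since $\bd S\neq\emptyset$ forces $a\ne0$.

Let $\bar x\in\bd K$ and $y\notin K$. For large $k$ we have $x_0+k\bar x\in S$ and $ky\notin S$, so the segment between these points meets $\bd S$. As $y$ can be taken arbitrarily close to $\bar x$, there are $x_k\in\bd S$ with $x_k/k\to\bar x$. Then
\[
k^{-1}f_{e,x_k}(kx)\longrightarrow\max_{t\in T}\big(\ip{a(t)}{x}+\ip{e(t)}{x-\bar x}\big)\quad\text{uniformly in }x .
\]
By Lemma~\ref{limit}, the homogeneous system with data $(a,0)$ is globally $\E$-stable. Its residual $p_T^a$ is nonnegative, and its solution set $K$ is not a singleton. Case 1 applies to it and gives the conclusion.
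\end{proof}

The second proposition supplies the systems needed for the lower bounds.

\begin{proposition}\label{segment}
Let $\X=\R^n$ with $n\ge2$, let $|T|\ge n+2$, and let $\dim\E<\infty$. Suppose there are a unit vector $h$ and distinct $t_1,\dots,t_n\in T$ with $\ip{e(t_i)}{h}=0$ for all $i$ and all $e\in\E$. Then $\E$ does not decide global stability.
\end{proposition}

\begin{proof}
Take two further indices $t_+$ and $t_-$. Choose $a\in\C$ with $a(t_\pm)=\pm h$ such that $a(t_1),\dots,a(t_n)$ are the vertices of a simplex in $h^\perp$ with $0$ in its relative interior. Put $b(t_i)=0$ and $b(t_\pm)=1$. These $n+2$ inequalities define the segment $[-h,h]$.

For $e\in\E$ with $\|e\|\le\varepsilon\le1/4$ and $\bar x\in[-h,h]$, let $\varphi$ be the perturbed residual of this finite system, and let $I_{e,\bar x}=\{\varphi\le0\}$. Write $x=y+\tau h$ with $y\perp h$. The constraint at $t_i$ has the value $\ip{(a+e)(t_i)}{y}$. So $\varphi(x)\ge\delta\|y\|$ for a fixed $\delta>0$, provided that $\varepsilon$ is small. Along $\R h$, the constraints at $t_\pm$ have slopes of opposite signs and of absolute value at least $3/4$. Hence $I_{e,\bar x}$ is a nonempty subsegment of $[-2h,2h]$, and
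\[
\dist(x,I_{e,\bar x})\le\|y\|+2\big(\varphi(x)+\|y\|\big)\le(2+3/\delta)\,\varphi(x).
\]

Now define, for all $t\in T$,
\[
b(t):=\sup\big\{\ip{a(t)}{x}+\ip{e(t)}{x-\bar x}:\ e\in\E,\ \|e\|\le\varepsilon,\ \bar x\in[-h,h],\ x\in I_{e,\bar x}\big\}.
\]
This function is continuous by equicontinuity, and it takes the values prescribed above. The full perturbed system still has the solution set $I_{e,\bar x}$, and its residual is at least $\varphi$. So the system is globally $\E$-stable. On the other hand, $f\ge0$ and $S=[-h,h]$, so $\gamma_{J(0)}(a)=0$. By Proposition~\ref{const}, the system is not even locally stable at $0$.
\end{proof}

The third proposition is a general position statement.

\begin{proposition}\label{generic}
If $\dim T=d<\infty$, there is a space $\E$ of continuous maps $T\to\R^n$ with $\dim\E\le d+1$ and the following property. For every $J\subseteq T$ with $|J|\le n$, some $e\in\E$ has linearly independent values on $J$.
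\end{proposition}

\begin{proof}
The case $|T|\le n$ is clear, so we may assume $|T|>n$ and consider only $|J|=n$. Put $k=d+1$. Let $\Sigma$ be the algebraic set of $k$-tuples of $n\times n$ matrices all of whose linear combinations are singular. Dimensions below are those of semialgebraic sets \cite[Section 2.8]{BCR}. We first show that
\begin{equation}\label{codim}
{\rm codim}\,\Sigma\ge(k-1)n+1=nd+1 .
\end{equation}

The largest rank in the span of a tuple is attained at a rational combination. So $\Sigma$ is covered by countably many linear images of the sets
\[
\Sigma_\rho:=\{(E_1,\dots,E_k):\ \rank E_1=\rho,\ \ \rank(E_1+sE_j)\le\rho\text{ for all }s\text{ and }j\},\qquad\rho<n .
\]
The singular matrices $E_1$ have codimension $1$. It is therefore enough to show that, for fixed $E_1$, each $E_j$ with $j\ge2$ is confined to a set of codimension at least $n$. After changes of bases,
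\[
E_1=\begin{pmatrix}I_\rho&0\\0&0\end{pmatrix},\qquad E_j=\begin{pmatrix}P&Q\\R&Z\end{pmatrix}.
\]
The Schur complement $sZ-s^2R(I+sP)^{-1}Q$ vanishes for small $s$. So $Z=0$ and $RP^mQ=0$ for all $m\ge0$. The span $V\subseteq\R^\rho$ of the columns of the matrices $P^mQ$ then satisfies
\[
PV\subseteq V,\qquad\ran Q\subseteq V\subseteq\ker R.
\]
Put $q=n-\rho$. For a fixed $V$ of dimension $i$, these inclusions and $Z=0$ impose
\[
i(\rho-i)+q(\rho-i)+qi+q^2=i(\rho-i)+qn
\]
independent linear conditions on $E_j$. The subspace $V$ ranges over a Grassmannian of dimension $i(\rho-i)$. So the codimension is at least $qn\ge n$, and \eqref{codim} follows.

Regard $(e_1,\dots,e_k)$ as a continuous map $G:T\to\R^{kn}$. Identify $(G(t_1),\dots,G(t_n))$ with the $k$-tuple of matrices whose $j$th member has rows $e_j(t_1),\dots,e_j(t_n)$. For $\delta>0$, let $O_\delta$ be the set of maps $G$ for which this tuple lies outside $\Sigma$ whenever the $t_i$ are at mutual distance at least $\delta$. By compactness, $O_\delta$ is open in the maximum norm.

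We show that $O_\delta$ is dense. Given $G$, take a cover $(V_l)$ as in (D1), with mesh less than $\delta$, on whose members $G$ has small oscillation. Let $(\phi_l)$ be a subordinate partition of unity. Consider $G_z=\sum_l\phi_lz_l$, where $z_l\in\R^{kn}$ is close to a value of $G$ on $V_l$. Then $G_z$ is close to $G$.

If the $t_i$ are $\delta$-separated, the sets $I_i=\{l:t_i\in V_l\}$ are pairwise disjoint and have at most $d+1$ elements each. Fix such sets and a probability vector $\alpha^i$ on each $I_i$. The linear map $z\mapsto(\sum_{l\in I_i}\alpha^i_lz_l)_{i\le n}$ is onto, so the preimage of $\Sigma$ has codimension at least $nd+1$. The weights range over a set of dimension at most $nd$, and there are finitely many choices of the $I_i$. Hence the $z$ with $G_z\notin O_\delta$ lie in a semialgebraic set of positive codimension. This proves density.

By Baire's theorem there is $G\in\bigcap_mO_{1/m}$. Take $\E={\rm span}\{e_1,\dots,e_k\}$.
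\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
By Proposition~\ref{const}, we always have $\kappa_{\rm glob}\ge1$.

\emph{Upper bounds.} In Proposition~\ref{obstruction}, the vectors $a(t_i)+u$ are linearly independent for every $u\notin U$. So the constant maps decide global stability, and $\kappa_{\rm glob}(T,\R^n)\le n$.

In that proposition we also have $r+1\le\dim\X$. By Lemma~\ref{indep}, a space $\E$ therefore decides global stability if every finite set of at most $\dim\X$ indices carries linearly independent values of some $e\in\E$. With Proposition~\ref{generic} this gives the upper bound in (b). It also gives sufficiency in (d).

For (a), take a biorthogonal sequence $(x_m,x_m^*)$ with $\|x_m^*\|=1$ and a dense sequence $(\theta_m)$ in the unit ball of $C(T)$. Put
\[
e(t):=\sum_{m\ge1}2^{-m}\theta_m(t)\,x_m^* .
\]
If $\sum_i\alpha_ie(t_i)=0$ for finitely many distinct $t_i$, then $\sum_i\alpha_i\theta_m(t_i)=0$ for all $m$, so $\alpha=0$. Hence $\R e$ decides global stability.

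\emph{Lower bounds.} Necessity in (d) follows from Proposition~\ref{segment}.

Let $\E$ have a basis $e_1,\dots,e_k$ with $1\le k<n$, and suppose that it decides global stability. We must show that $d\le k$, and that $d<k$ under the hypothesis of (c). Fix independent vectors $x_0,\dots,x_k\in\R^n$, and consider the $k\times(k+1)$ matrix $M(t)=(\ip{e_j(t)}{x_l})$.

Cover $T$ by finitely many sets $T_\nu$, each defined by requiring that a specified minor of $M(t)$, possibly of order zero, is nonzero and that all minors of higher order vanish. Each $T_\nu$ is the intersection of an open set and a closed set, so it is a countable union of compact sets. On $T_\nu$, Cramer's rule gives a continuous vector $\psi_\nu(t)\in\ker M(t)$ with one fixed coordinate equal to $1$. We regard $\psi_\nu$ as a map into $\R^k$.

An infinite fibre of $\psi_\nu$ would give $h\ne0$ and infinitely many $t$ with $\ip{e(t)}{h}=0$ for all $e\in\E$. Proposition~\ref{segment} excludes this. So all fibres are finite, and (D2) and (D3) give $d\le k$. This proves (b).

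Finally, suppose that $d=k$ and that $T$ contains uncountably many disjoint compact sets $Z_\alpha$ of dimension $d$. By (D2) and (D3), for each $\alpha$ some set $\psi_\nu(Z_\alpha\cap T_\nu)$ has interior points in $\R^k$, and so contains a rational point. Uncountably many $\alpha$ share the same $\nu$ and the same rational point. This produces an infinite fibre, a contradiction. Hence (c) holds.
\end{proof}

\begin{remark}
The savings in Theorem~\ref{global} require perturbations that depend on $t$. Let $V\ne\X^*$ be a subspace with $0<\dim V<\infty$, and let $|T|>\dim V$. Take $b=0$ and a continuous $a:T\to V$ whose values positively span $V$. Then $S$ is the annihilator of $V$, and $\gamma_T(a)=0$. For small $u\in V$ and all $\bar x\in S$ we have $f_{u,\bar x}\ge\delta\dist(\cdot,S)$ with a fixed $\delta>0$. So the constant maps with values in $V$ do not decide global stability.
\end{remark}

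\begin{example}
For $T=[0,1]$, the map $e(t)=(1,t,\dots,t^{n-1})$ satisfies the Haar condition, so $\kappa_{\rm glob}=1$ while $\kappa_{\rm loc}=n$.

For $n\ge2$, the Haar condition can hold only if $T$ is homeomorphic to a subset of a circle \cite{M,Cu}. So if $T$ consists of three segments with a common endpoint, then (b) and (d) give $\kappa_{\rm glob}=2$. Thus the dimension of $T$ alone does not determine $\kappa_{\rm glob}$.

If $T$ is the product of $[0,1]^d$ and a Cantor set, then $\kappa_{\rm glob}=\min\{n,d+1\}$ by (c).
\end{example}

\begin{example}
This example shows the role of the anchor. Let $n=2$, $T=\{-1,0,1\}$, $e(t)=(1,t)$, $b=0$ and
\[
a(-1)=(-1,0),\qquad a(1)=(1,0),\qquad a(0)=(0,-1).
\]
The solution set is the ray through $(0,1)$, and $\gamma_T(a)=0$. At the point $(-s,1)$ the three rows of $a+se$ take the values $-s^2$, $-s^2$ and $-1-s^2$. So the proof of \eqref{finite} applies, and with the anchor $0$ Hoffman's constant stays bounded away from zero for small $s$.

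At the anchor $(0,1)$ only $t=\pm1$ are active. The first part of the proof of Theorem~\ref{local} shows that with this anchor the constant is at most $\sqrt2\,|s|$ for small $s\ne0$.
\end{example}

\section{Concluding Remarks and Perspectives}

For linear systems in $\R^n$ with more than $n$ constraints, the common linear perturbations of \cite{WTY} form a space of the least possible dimension for deciding local stability. The lower bound applies to convex systems as well, since they include the linear ones. For Hoffman's constants with a moving anchor, the common perturbations are optimal when $\dim T\ge n$. They are not optimal when $\dim T\le n-2$ or when the space is infinite-dimensional.

Two questions are left open. For $2\le d<n$, we do not know whether $\kappa_{\rm glob}([0,1]^d,\R^n)$ equals $d$ or $d+1$. We have also not determined $\kappa_{\rm loc}(T,\X)$ for infinite $T$ and infinite-dimensional $\X$.

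\end{document}
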